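\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\title{Prefix-Tuning for Arbitrary Outputs\\ without Splitting Keys from Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prefix can force a frozen Transformer to produce a prescribed output if every attention head receives its own keys and, separately, its own values. An ordinary prefix has less freedom, because one vector determines the keys and values of all heads. We ask: {\it When can an ordinary prefix still produce arbitrary attention outputs?} We give a necessary and sufficient condition that holds for arbitrary weights and can be checked by linear programming. For standard multi-head attention, the only obstruction is a set of queries whose convex hull is invariant under a block Jacobi matrix formed from $\W_V\W_K^{-1}$. For Gaussian weights and large head dimension, the answer depends sharply on the number of heads. With one head, no two positions can be controlled. With two heads, almost all families of distinct nonzero queries can be controlled, but not all. With three or more heads, all of them can, and $k$ positions require at most $11k$ prefix vectors, against a lower bound of $k$. We also determine the optimal length, up to a constant factor, when many heads read a narrow shared vector, as in latent attention.
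\end{abstract}

\section{Introduction}

Prefix-tuning adapts a frozen language model by placing trainable vectors in front of the inputs to its attention modules \citep{LL}. It comes in two forms. In an \emph{ordinary} prefix, each vector is treated like a token: every head applies its frozen key and value matrices to it. In a \emph{generalized} prefix, keys and values are chosen separately for each head. Only the first form is available to a soft prompt \citep{Lester}. The same restriction arises when a model caches one latent vector per position and derives all keys and values from it \citep{DeepSeek}.

\citet{LWZ} proved that a prefix can steer a pretrained Transformer to any output sequence in its range, under mild conditions. They define ordinary prefixes and derive matching equations for them. To solve these equations, they let the prefix depend on the head and split keys from values, which makes the equations linear. Their theorem is therefore about generalized prefixes. This raises the following question.

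\begin{problem}\label{prob}
For which frozen attention modules can an ordinary prefix produce arbitrary outputs, and how long must it be?
\end{problem}

Earlier work leaves this open for three reasons. (i) \textbf{Designed weights:} The universality theorems of \citet{Wang}, \citet{Petrov} and \citet{Hu} choose the model to suit the prompt. (ii) \textbf{Spare dimensions:} \citet{HL} treat frozen random weights for one head with a scalar output, and ask about multi-head attention. Their rank condition lets one vector encode a key and a value independently. For $H$ heads of dimension $r$, this requires width $2Hr$, twice the width of standard attention. (iii) \textbf{Equal queries:} The single-layer impossibility theorems for unrestricted prompts in \citet{Wang} and \citet{Meyer} use two inputs with the same query. That obstruction also affects generalized prefixes, so it does not distinguish the two forms.

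In this work, we answer Problem~\ref{prob} through a convexity argument. All heads read an ordinary prefix through the gradient of a single convex function, which constrains their outputs. The constraint can be escaped because a vector intended for one head may carry large keys in the other heads, provided that it loses the softmax competition there. Our contributions are as follows:
\begin{itemize}
\item We characterize when an ordinary prefix can produce arbitrary outputs at a given family of positions (Theorem~\ref{thm:criterion}). We also show that the theorem of \citet{LWZ} becomes false for ordinary prefixes (Example~\ref{ex:tokens}).
\item For standard attention, we reduce the criterion to one matrix. For almost all weights with at least three heads, one number decides whether all families can be controlled (Theorem~\ref{thm:jacobi}).
\item For Gaussian weights, we show that three heads are necessary and sufficient (Theorem~\ref{thm:heads}). We construct prefixes whose length is optimal up to a constant factor, including for widths far below $Hr$ (Theorem~\ref{thm:length}).
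\end{itemize}

\section{Background}

\subsection{Attention Notations}

Consider an attention module of width $d$ with $H$ heads. Head $h$ has key and value matrices $\W_K^h,\W_V^h\in\R^{r\times d}$. We assume that $\W_V^h$ has rank $r$, and write $\cR_h\subseteq\R^d$ for its row space. Stacking all heads gives $\W_K,\W_V\in\R^{Hr\times d}$, and stacking the heads in a set $G$ gives $\W_K^G,\W_V^G$. The module is \textbf{standard} if $d=Hr$, as in GPT-2. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and a \emph{Gaussian matrix} has independent standard normal entries.

We study a family of $k$ \textbf{positions}, which may be decoding steps of one input or of several. Position $t$ has a query $q_t^h\in\R^r$ in each head, with the temperature absorbed, and a nonempty finite list $\mathcal C_t$ of context vectors in $\R^d$.\footnote{Biases change nothing. A query bias is part of $q_t^h$, a key bias cancels in the softmax, and a value bias translates the output.} The family is \textbf{admissible} if, in each head, the $k$ queries are distinct and nonzero.

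A \textbf{site} is a pair $i=(t,h)$. For such a site we write
\[
\theta_i=(\W_K^h)^\top q_t^h,\qquad V_i=\W_V^h,\qquad \cR_i=\cR_h .
\]

\subsection{Prefix-Tuning}

An ordinary prefix of length $m$ is a list $\cS=(s_1,\dots,s_m)$ of vectors in $\R^d$. As in \citet{LWZ}, these are inputs to the attention module itself, and their norms are unrestricted. The output at site $i=(t,h)$ is
\begin{equation}\label{eq:output}
a_i(\cS)=V_i\,\frac{\sum_{j=1}^m e^{\ip{\theta_i}{s_j}}s_j+\sum_{x\in\mathcal C_t}e^{\ip{\theta_i}{x}}x}{\sum_{j=1}^m e^{\ip{\theta_i}{s_j}}+\sum_{x\in\mathcal C_t}e^{\ip{\theta_i}{x}}}.
\end{equation}
A generalized prefix replaces $\W_K^hs_j$ and $\W_V^hs_j$ by arbitrary vectors in $\R^r$. From now on, a prefix is ordinary unless stated otherwise.

\subsection{Main Results}

We now make Problem~\ref{prob} precise.

\begin{problem}\label{prob:precise}
Given a module and a family of positions, does every array of targets $(a_i^\star)\in(\R^r)^{Hk}$ admit a prefix $\cS$ with $a_i(\cS)=a_i^\star$ at all sites?
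\end{problem}

If so, we call the family \textbf{controllable}. It is \emph{controllable with length $m$} if prefixes of length at most $m$ suffice. With generalized prefixes, every admissible family is controllable, by the argument of \citet{LWZ} and Lemma~\ref{lem:exact} below.

For ordinary prefixes there is one obstruction. A nonempty set $I$ of sites is a \textbf{core} if
\begin{equation}\label{eq:core}
(\theta_i+\cR_i)\cap\conv\{\theta_j: j\in I\setminus\{i\}\}\neq\emptyset\qquad\text{for every } i\in I.
\end{equation}

\begin{theorem}\label{thm:criterion}
Suppose that the vectors $\theta_i$ are distinct. The family is controllable if and only if it has no core. If it has a core, then a nonempty open set of targets is missed by all prefixes of all lengths.
\end{theorem}

In particular, the answer depends on neither the contexts nor the temperature.

For a standard module with $\W_K$ invertible, divide $M=\W_V\W_K^{-1}$ into $r\times r$ blocks $M_{hg}$. Call the module \textbf{regular} if $M$ and all its blocks are invertible. Let $D$ be the block diagonal part of $M$, and put
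\begin{equation}\label{eq:J}
J=(\mathrm{Id}-D^{-1}M)^\top,\qquad\text{so that}\quad J_{hh}=0,\quad J_{gh}=-(M_{hh}^{-1}M_{hg})^\top\ \ (g\ne h).
\end{equation}
This is the transpose of the block Jacobi iteration matrix of $M$. For $i=(t,h)$, let $\hat q_i\in(\R^r)^H$ have $q_t^h$ in block $h$ and zeros elsewhere. Define
\begin{equation}\label{eq:rho}
b_\ell=\sum_{h_0,\dots,h_\ell}\|J_{h_\ell h_{\ell-1}}\cdots J_{h_1h_0}\|,\qquad \rho=\lim_{\ell\to\infty}b_\ell^{1/\ell}=\inf_{\ell\ge1} b_\ell^{1/\ell},
\end{equation}
where the limit exists because $b_\ell$ is submultiplicative. We call $J$ \emph{irreducible} if subspaces $E_1,\dots,E_H\subseteq\R^r$ with $J_{gh}E_h\subseteq E_g$ for all $g,h$ must be all zero or all equal to $\R^r$.

\begin{theorem}\label{thm:jacobi}
Consider a regular standard module with $H\ge2$.
\begin{enumerate}
\item[(a)] An admissible family is uncontrollable if and only if some nonempty subset of the vectors $\hat q_i$ has a convex hull $P$ with $JP\subseteq P$.
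\item[(b)] An admissible family is controllable if the queries of at least one head lie in an open half-space $\{q:\ip{q}{e}>0\}$.
\item[(c)] If $\rho<1$, then for some $k$ a nonempty open set of query arrays is uncontrollable. If $\rho>1$ and $J$ is irreducible, then every admissible family is controllable with length $Hk$.
\end{enumerate}
For $H\ge3$, almost every pair $(\W_K,\W_V)$ is regular and falls under one of the two cases of (c).
\end{theorem}

Part (b) applies, for example, when the queries of one head are linearly independent. The case $\rho<1$ occurs for every $H\ge 2$ (Example~\ref{ex:dominant}). The next theorem describes what happens for typical weights.

\begin{theorem}\label{thm:heads}
Let $\W_K,\W_V$ be independent Gaussian matrices in a standard module, and let $r\to\infty$.
\begin{enumerate}
\item[(a)] If $H=1$, then almost surely no admissible family with $k\ge2$ is controllable.
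\item[(b)] If $H=2$, then with probability $1-O(r^{-1/2})$ some admissible family with $k=2$ is uncontrollable, although for each $k$ almost every query array is controllable.
\item[(c)] If $H\ge3$, then with probability $1-e^{-\Omega(r)}$, uniformly in $H$, every admissible family of every size $k$ is controllable with length $11k$.
\end{enumerate}
\end{theorem}

Our last theorem concerns length, and does not assume $d=Hr$.

\begin{theorem}\label{thm:length}
For any weights, controllability with length $m$ requires $m\ge Hrk/d$. Conversely, let $1\le n\le H$ with $nr<d$. Fix $\W_V$ such that $\W_V^G$ has full row rank whenever $|G|\le n$, and let $\W_K$ be Gaussian. Suppose that
\[
\delta:=\sqrt{d-nr-1}-\sqrt{n\Big[\big(2\sqrt r+\sqrt{2\ln(H/n)}\big)^2+2\Big]}>0 .
\]
Then, with probability at least $1-\lceil H/n\rceil e^{-\delta^2/2}$, every admissible family of every size $k$ is controllable with length $\lceil H/n\rceil k$.

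In particular, let $\W_K,\W_V$ be independent Gaussian matrices, with $6r\le d\le Hr$, $r\to\infty$ and $\ln H=o(r)$. With probability tending to one, the optimal length of every admissible family lies between $Hrk/d$ and $13Hrk/d$.
\end{theorem}

For instance, with $H=32$, $r=128$ and $d=4096$, the choice $n=4$ gives $\delta>10$. Length $8k$ then suffices except with probability below $10^{-20}$.

Control of attention outputs gives control of generated text. The \emph{decoding contexts} of an input-output pair $(\mathtt x,\mathtt y)$ are the sequences $(\mathtt x,\mathtt y_1,\dots,\mathtt y_{t-1})$. Each defines a position, namely that of its last token.

\begin{corollary}\label{cor:tokens}
Suppose that the last attention module of a Transformer combines its heads by a surjective output matrix. Consider a dataset that assigns a single next token to each of its $k$ distinct decoding contexts, and suppose that the model outputs each of these tokens on some input. If the $k$ positions are controllable with length $m$ in the last module, then one ordinary prefix of length at most $m$ in that module realizes the whole dataset.
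\end{corollary}

\begin{proof}
The prefix does not change the inputs of the last module. The next token is a function of one vector: the output of that module, plus the residual stream if there is one. At each position, choose the head outputs so that this vector equals its value in a run that outputs the required token.
\end{proof}

\section{Attention Matching with Tied Keys and Values}\label{sec:matching}

This section proves Theorem~\ref{thm:criterion}. Section~\ref{sec:convex} shows that a core makes the matching equations $a_i(\cS)=a_i^\star$ unsolvable for some targets. Section~\ref{sec:ineq} solves them when there is no core. Section~\ref{sec:alg} then constructs short prefixes, and the other theorems are proved in Appendix~\ref{app:proofs}.

\subsection{A Convex Obstruction}\label{sec:convex}

For a nonempty prefix, let $\Lambda(\theta)=\log\sum_j e^{\ip{\theta}{s_j}}$. This function is convex and is the same for all heads. By \eqref{eq:output},
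\begin{equation}\label{eq:mix}
a_i(\cS)\ \text{ is a convex combination of }\ V_i\nabla\Lambda(\theta_i)\ \text{ and }\ a_i(\emptyset).
\end{equation}

Let $I$ be a core, let $P=\conv\{\theta_i:i\in I\}$, and let $I_0\subseteq I$ index the vertices of $P$. For $i\in I_0$, condition \eqref{eq:core} gives $w_i\in\R^r$ such that $\theta_i+V_i^\top w_i$ lies in the convex hull of the other points. Since $\theta_i$ is a vertex and the points are distinct, $w_i\ne0$. The vectors $w_i$ do not depend on the prefix.

The maximum of $\Lambda$ on $P$ is attained at some $\theta_i$ with $i\in I_0$. At this site, convexity gives
\[
\ip{w_i}{V_i\nabla\Lambda(\theta_i)}\le\Lambda(\theta_i+V_i^\top w_i)-\Lambda(\theta_i)\le0 .
\]
By \eqref{eq:mix}, every prefix therefore satisfies
\begin{equation}\label{eq:obstruction}
\ip{w_i}{a_i(\cS)}\le\max\{0,\ip{w_i}{a_i(\emptyset)}\}\qquad\text{for at least one } i\in I_0 .
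\end{equation}
The empty prefix does so too. The targets that violate this inequality for all $i\in I_0$ form a nonempty open set, and no prefix reaches it.

\subsection{Converting into Linear Inequalities}\label{sec:ineq}

Suppose that there is no core. Then every nonempty set $I$ of sites contains a site $i$ at which \eqref{eq:core} fails. Projecting onto $\ker V_i=\cR_i^\perp$ and separating a point from a polytope, we see that this failure is equivalent to the existence of
\begin{equation}\label{eq:lp}
u_i\in\ker V_i\quad\text{with}\quad\ip{\theta_i-\theta_j}{u_i}\ge1\quad\text{for all } j\in I\setminus\{i\}.
\end{equation}
Remove such sites one at a time, and number them in the reverse order of removal. Then $\ip{\theta_i-\theta_j}{u_i}\ge1$ whenever $j<i$.

Define affine functions recursively by $f_1=0$ and
\[
f_i(\theta)=1+\max_{j<i}f_j(\theta_i)+c_i\ip{\theta-\theta_i}{u_i},
\]
where $c_i>0$ is large enough that $f_i(\theta_j)\le f_j(\theta_j)-1$ for all $j<i$. Put $c_1=0$. After adding one large constant to all the functions, we have $f_i(\theta)=\beta_i+c_i\ip{\theta}{u_i}$ with $\beta_i\ge0$ and
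\begin{equation}\label{eq:gap}
f_i(\theta_i)\ge1,\qquad f_i(\theta_i)\ge 1+f_j(\theta_i)\quad(j\ne i).
\end{equation}

Given $z=(z_j)\in(\R^r)^{Hk}$ and a scale $\omega>0$, form the prefix that contains
\begin{equation}\label{eq:longprefix}
s_j=\omega c_ju_j+V_j^{+}z_j\qquad\text{repeated }\lceil e^{\omega\beta_j}\rceil\text{ times}
\end{equation}
for each site $j$, where $V_j^+$ is a right inverse of $V_j$. At site $i$, the copies of $s_j$ have total weight $\exp(\omega f_j(\theta_i)+O(1))$, and the context has weight $O(1)$. Moreover, $V_is_i=z_i$, and all other values are $O(\omega)$. By \eqref{eq:gap},
\[
a_i(\cS)=z_i+O(\omega e^{-\omega})\qquad(\omega\to\infty),
\]
uniformly for $z$ in bounded sets. The following lemma removes the error and completes the proof of Theorem~\ref{thm:criterion}.

\begin{lemma}\label{lem:exact}
Let $F_\omega:\R^p\to\R^p$ be continuous maps that converge, uniformly on bounded sets, to an invertible linear map $L$. Then each $a\in\R^p$ lies in the image of $F_\omega$ for all large $\omega$.
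\end{lemma}

\begin{proof}
For large $\omega$, the map $z\mapsto z-L^{-1}(F_\omega(z)-a)$ sends the closed unit ball around $L^{-1}a$ into itself. Apply Brouwer's fixed point theorem.
\end{proof}

\section{Algorithms}\label{sec:alg}

The proof gives a procedure for deciding controllability:
\begin{enumerate}
\item Run the model on the decoding contexts, compute the vectors $\theta_i$, and let $I$ be the set of all sites.
\item While the linear program \eqref{eq:lp} is feasible for some $i\in I$, remove that site from $I$.
\item If a nonempty set remains, it is a core, and \eqref{eq:obstruction} describes unreachable targets.
\item Otherwise, every target is reached by a prefix of the form \eqref{eq:longprefix}.
\end{enumerate}
This takes at most $(Hk)^2$ linear programs. However, the repetitions in \eqref{eq:longprefix} can make the prefix extremely long. We now give a condition on the weights under which no repetition is needed.

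Fix norms $N_1,\dots,N_H$ on $\R^r$, with dual norms $N_h^*$. For a group $G$ of heads, let
\[
Y_G=\Big\{y\in(\R^r)^H:\ \W_K^\top y\in\textstyle\sum_{h\in G}\cR_h\Big\}.
\]
Call $G$ \textbf{addressable} if $\W_V^G$ has full row rank and
\begin{equation}\label{eq:nsp}
\sum_{h\in G}N_h(y_h)<\sum_{g\notin G}N_g(y_g)\qquad\text{for all } y\in Y_G\setminus\{0\}.
\end{equation}
For Euclidean norms, \eqref{eq:nsp} is the null space property of block-sparse recovery \citep{SPH}. Here it provides vectors with prescribed keys and zero values in $G$, and with smaller keys elsewhere.

\begin{lemma}\label{lem:address}
Let $G$ be addressable. Then the rows of $\W_K^G$ and $\W_V^G$ are jointly linearly independent. Moreover, there is $\beta\in(0,1)$ such that, for any vectors $\kappa_h$ $(h\in G)$ with $N_h^*(\kappa_h)\le1$, some $u\in\R^d$ satisfies
\[
\W_V^hu=0,\quad \W_K^hu=\kappa_h\quad(h\in G),\qquad\qquad N_g^*(\W_K^gu)\le\beta\quad(g\notin G).
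\]
\end{lemma}

\begin{proof}
By \eqref{eq:nsp}, no nonzero element of $Y_G$ is supported in $G$. Since $\W_V^G$ has full row rank, the first claim follows.

By compactness, there is $\beta\in(0,1)$ with $\sum_{h\in G}N_h(y_h)\le p(y):=\beta\sum_{g\notin G}N_g(y_g)$ on $Y_G$. The functional $y\mapsto-\sum_{h\in G}\ip{\kappa_h}{y_h}$ is therefore bounded on $Y_G$ by the seminorm $p$. By Hahn--Banach, it extends from $Y_G$ to $(\R^r)^H$ with the same bound. The extension has the form $\sum_{g\notin G}\ip{\kappa_g}{y_g}$ with $N_g^*(\kappa_g)\le\beta$. Hence $(\kappa_1,\dots,\kappa_H)\in Y_G^\perp$. Finally, $Y_G^\perp=\W_K(\ker\W_V^G)$ by the definition of $Y_G$.
\end{proof}

\begin{proposition}\label{prop:short}
Suppose that the heads are partitioned into $p$ groups, all addressable for the same norms. Then every admissible family is controllable with length $pk$.
\end{proposition}

\begin{proof}
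By compactness, \eqref{eq:nsp} survives the addition of a small multiple of $\|\cdot\|$ to each $N_h$. We may thus assume that the norms are strictly convex.

In each head $h$, sort the queries by the ray from the origin on which they lie. Consider a ray with unit vector $e$, containing the queries $q_{t_j}^h=\alpha_je$ for $j=1,\dots,\ell$. The $\alpha_j$ are distinct and positive. Choose $\kappa$ with $N_h^*(\kappa)=1$ and $\ip{\kappa}{e}=N_h(e)$. By strict convexity, $\ip{\kappa}{q}<N_h(q)$ for every nonzero $q$ off the ray. Put $\kappa_{t_j}^h=\kappa$ and $\eta_{t_j}^h=je$.

For each group $G$ and position $t$, let $u_{G,t}$ be given by Lemma~\ref{lem:address} for the keys $(\kappa_t^h)_{h\in G}$. Given $z=(z_t^h)$, let $v_{G,t}$ be the least-norm solution of
\[
\W_K^hv_{G,t}=\eta_t^h,\qquad \W_V^hv_{G,t}=z_t^h\qquad(h\in G),
\]
which exists by the same lemma. The prefix consists of the $pk$ vectors $s_{G,t}=\omega u_{G,t}+v_{G,t}$.

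Consider the query $q=\alpha_ie$ of a head $h\in G$. The vector $s_{G,t_j}$ from the same ray has logit $\omega N_h(q)+j\alpha_i$ and value $z_{t_j}^h$. Every other logit is at most $\omega(N_h(q)-\varepsilon)+O(1)$ for some fixed $\varepsilon>0$. This holds for other rays by strict convexity, for other groups because $\beta<1$, and for the context because $q\neq0$. All values are $O(\omega)$. As $\omega\to\infty$, the output therefore tends to
\[
\frac{\sum_{j=1}^\ell \exp(j\alpha_i)\,z_{t_j}^h}{\sum_{j=1}^\ell \exp(j\alpha_i)},
\]
uniformly for bounded $z$. On each ray, the coefficient matrix is a Vandermonde matrix with distinct nodes and rescaled rows. The limit is thus an invertible linear function of $z$, and Lemma~\ref{lem:exact} applies.
\end{proof}

\section{Extension to Other Architectures and to Uniform Approximation}

\paragraph{Latent and grouped-query attention.} Theorem~\ref{thm:length} covers latent attention without a separate rotary key, with $d$ the dimension of the cached vector. In grouped-query attention, suppose that $c$ query heads share each key/value head. We regard them as one head with $ck$ queries, and the theorems apply with $ck$ in place of $k$.

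\paragraph{Rotary encodings.} These apply a known orthogonal map to the key in each prefix slot. With Euclidean norms, we can undo that map when prescribing the keys of $u_{G,t}$ and $v_{G,t}$, and the bound $\|\W_K^gu_{G,t}\|\le\beta$ is unaffected. The proof of Theorem~\ref{thm:length} uses Euclidean norms, so that theorem remains true, with admissibility referring to the rotated queries.

\paragraph{Infinitely many queries.} Addressability also allows an ordinary prefix to imitate attention over a generalized one.

\begin{proposition}\label{prop:uniform}
Under the hypothesis of Proposition~\ref{prop:short}, there is a constant $C$, depending only on the weights, with the following property. For any $\eta_j^h,z_j^h\in\R^r$ $(j\le m,\ h\le H)$, there is a sequence of prefixes of length $Cm$ along which the output of every head $h$ at query $q$ tends to
\begin{equation}\label{eq:general}
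\frac{\sum_j e^{\ip{q}{\eta_j^h}}z_j^h}{\sum_j e^{\ip{q}{\eta_j^h}}}.
\end{equation}
The convergence is uniform over $q$ in compact subsets of $\R^r\setminus\{0\}$ and over contexts of bounded length and norm.
\end{proposition}

\begin{proof}
Take one $\beta$ for all groups in Lemma~\ref{lem:address}, and fix $\beta'\in(\beta,1)$. Choose $\kappa_1^h,\dots,\kappa_A^h$ in the unit ball of $N_h^*$ such that $\max_a\ip{\kappa_a^h}{q}\ge\beta'N_h(q)$ for all $q$. Let $u_{G,a}$ be the corresponding vectors from the lemma. Let $v_{G,j}$ have keys $\eta_j^h$ and values $z_j^h$ in the heads of $G$. Use all $pAm$ vectors $\omega u_{G,a}+v_{G,j}$.

In a head $h\in G$, the vectors of group $G$ have weights $e^{\omega\ip{q}{\kappa_a^h}}e^{\ip{q}{\eta_j^h}}$ and values $z_j^h$. Their weighted mean is exactly \eqref{eq:general}, and their total weight is $\Omega(e^{\omega\beta'N_h(q)})$. All other vectors have weight $O(e^{\omega\beta N_h(q)})$ and value $O(\omega)$. Let $\omega\to\infty$.
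\end{proof}

For example, take the keys $q_j/\sigma^2$ on a fine grid of points $q_j$, with multiplicities nearly proportional to $\exp(-\|q_j\|^2/2\sigma^2)$ and values $F_h(q_j)$. Then \eqref{eq:general} is arbitrarily close to a Gaussian kernel smoother of $F_h$. So, on the event of Theorem~\ref{thm:heads}(c), one prefix can make all heads approximate arbitrary continuous functions $F_h:\R^r\to\R^r$ of their queries, uniformly on compact sets that avoid the origin. This is a multi-head, vector-valued counterpart of the universality theorem of \citet{HL}.

\section{Conclusions}

Ordinary prefixes are strictly weaker than generalized prefixes, and cores describe exactly when they fail to give full control. For typical standard weights with at least three heads, no admissible family has a core, and a constant number of vectors per position suffices.

Our results are theoretical, and we have not evaluated the criteria on trained weights. The constructions use vectors of large norm, so they do not cover models that normalize the prefix vectors or their keys. We also leave open the best constant in Theorem~\ref{thm:heads}(c) and the smallest width that permits control with many random heads. When $\ln H=o(r)$, that width lies between $2r$ (Example~\ref{ex:narrow}) and $(5+o(1))r$ (Theorem~\ref{thm:length} with $n=1$).

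\begin{thebibliography}{99}\small
\bibitem[Afriat(1967)]{Afriat} S.~N. Afriat. The construction of utility functions from expenditure data. \emph{International Economic Review}, 8, 1967.
\bibitem[Barabanov(1988)]{Barabanov} N.~E. Barabanov. Lyapunov indicator of discrete inclusions, I. \emph{Automation and Remote Control}, 49, 1988.
\bibitem[Chandrasekaran et~al.(2012)]{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky. The convex geometry of linear inverse problems. \emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem[DeepSeek-AI(2024)]{DeepSeek} DeepSeek-AI. DeepSeek-V2: A strong, economical, and efficient mixture-of-experts language model. arXiv:2405.04434, 2024.
\bibitem[Gordon(1988)]{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317, 1988.
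\bibitem[Hsu and Lai(2026)]{HL} A.~Hsu and R.~Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.
\bibitem[Hu et~al.(2025)]{Hu} J.~Y.-C. Hu, W.-P. Wang, A.~Gilani, C.~Li, Z.~Song, and H.~Liu. Fundamental limits of prompt tuning transformers: Universality, capacity and efficiency. In \emph{ICLR}, 2025.
\bibitem[Lam et~al.(2026)]{LWZ} P.~C.-H. Lam, Z.~Wang, and Z.~Zhou. Prefix-tuning for arbitrary output sequences on pretrained Transformers. In \emph{NeurIPS}, 2026.
\bibitem[Lester et~al.(2021)]{Lester} B.~Lester, R.~Al-Rfou, and N.~Constant. The power of scale for parameter-efficient prompt tuning. In \emph{EMNLP}, 2021.
\bibitem[Li and Liang(2021)]{LL} X.~L. Li and P.~Liang. Prefix-tuning: Optimizing continuous prompts for generation. In \emph{ACL}, 2021.
\bibitem[Meyer et~al.(2025)]{Meyer} M.~Meyer, M.~Michelessa, C.~Chaux, and V.~Y.~F. Tan. Memory limitations of prompt tuning in transformers. arXiv:2509.00421, 2025.
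\bibitem[Petrov et~al.(2024)]{Petrov} A.~Petrov, P.~H.~S. Torr, and A.~Bibi. Prompting a pretrained transformer can be a universal approximator. In \emph{ICML}, 2024.
\bibitem[Protasov(1997)]{Protasov} V.~Yu. Protasov. The generalized joint spectral radius. A geometric approach. \emph{Izvestiya: Mathematics}, 61, 1997.
\bibitem[Ramsauer et~al.(2021)]{Ramsauer} H.~Ramsauer et~al. Hopfield networks is all you need. In \emph{ICLR}, 2021.
\bibitem[Stojnic et~al.(2009)]{SPH} M.~Stojnic, F.~Parvaresh, and B.~Hassibi. On the reconstruction of block-sparse signals with an optimal number of measurements. \emph{IEEE Transactions on Signal Processing}, 57, 2009.
\bibitem[Wang et~al.(2023)]{Wang} Y.~Wang, J.~Chauhan, W.~Wang, and C.-J. Hsieh. Universality and limitations of prompt tuning. In \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\section{Counterexamples}

\begin{example}[Splitting can be necessary for generating tokens]\label{ex:tokens}
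Take one layer and one head, with $d=r=1$, all attention weights and the temperature equal to $1$, and a residual connection. The vocabulary is $\{1,2,-1,-2\}$, and each token is embedded as itself. If $z$ is the last token plus the attention output, the four logits are, in this order,
\[
-1.95-z,\qquad z-0.05,\qquad 0,\qquad -1 .
\]
On the source input $\mathtt x'=(-1,-1,-1)$ we have $z=-2$, so the model outputs $1$. At the next step, $z=1+\frac{e-3e^{-1}}{e+3e^{-1}}>0.05$ for query weight $+1$. We instead fix the query weight to be $-1$, keeping the other weights equal to $1$. The first step is unchanged, and the second has
\[
z=1+\frac{e^{-1}-3e}{e^{-1}+3e}\approx0.086 ,
\]
so the model outputs $2$. Thus $\mathtt y=(1,2)$ is in the range of this model.

Let the user input be $\mathtt x=(2,-2,-1)$. It has the same length and last token as $\mathtt x'$, and its two decoding steps have the distinct queries $\theta_1=1$ and $\theta_2=-1$. All hypotheses of Theorem~2.1 of \citet{LWZ} hold, so a generalized prefix produces $\mathtt y$.

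Producing $\mathtt y$ requires $a_1\le-0.95\le a_2$. Without a prefix, $a_1\approx1.79$ and $a_2\approx-1.59$. The context has positive weight in \eqref{eq:mix}, so an ordinary prefix would need $\Lambda'(1)<-0.95<\Lambda'(-1)$. This contradicts the convexity of $\Lambda$.
\end{example}

\begin{example}[Failure with any number of heads]\label{ex:dominant}
If $\W_V$ is close enough to an invertible $\W_K$, then $\rho\le b_1<1$. So the first case of Theorem~\ref{thm:jacobi}(c) occurs on a nonempty open set of weights, for all $H\ge2$ and all $r$. For $r=1$, the number $\rho$ is the spectral radius of the matrix $(|J_{gh}|)$, and $\rho<1$ whenever $M$ is strictly diagonally dominant.
\end{example}

\begin{example}[Width $2r$ is necessary]\label{ex:narrow}
If $d<2r$ and $\W_K^h$ has rank $r$, then the row space of $\W_K^h$ meets $\cR_h$ in a nonzero vector. Two sites of head $h$ whose vectors $\theta_i$ differ by it form a core, and the argument of Section~\ref{sec:convex} applies.
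\end{example}

\section{Proofs of the Main Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:jacobi}}

Let $U_h\subseteq(\R^r)^H$ be the subspace of vectors supported in block $h$. The invertible map $\W_K^{-\top}$ sends $\theta_i$ to $\hat q_i$, and these vectors are distinct by admissibility. It sends $\cR_h$ to
\begin{equation}\label{eq:Yh}
Y_{\{h\}}=\{(M_{hg}^\top w)_g:w\in\R^r\}=\{y-Jy:y\in U_h\}.
\end{equation}
We may therefore test \eqref{eq:core} with $\hat q_i$ and $Y_{\{h\}}$ in place of $\theta_i$ and $\cR_h$. By regularity, $\mathrm{Id}-J$ is invertible and $J$ is injective on each $U_h$.

\paragraph{Part (a).} By Theorem~\ref{thm:criterion}, it suffices to show that a nonempty set $I$ is a core if and only if $P=\conv\{\hat q_i:i\in I\}$ satisfies $JP\subseteq P$.

Suppose that $JP\subseteq P$, and let $i\in I$ belong to head $h$. Since $J\hat q_i\ne\hat q_i$, we can write $J\hat q_i=\alpha\hat q_i+(1-\alpha)y$, where $0\le\alpha<1$ and $y$ is in the convex hull of the other points. Then
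\[
y=\hat q_i-\frac{\hat q_i-J\hat q_i}{1-\alpha}\in\hat q_i+Y_{\{h\}}.
\]
So $I$ is a core.

Conversely, let $I$ be a core and fix $h$. Let $\pi$ be the projection onto $\bigoplus_{g\ne h}U_g$ along $Y_{\{h\}}$. It agrees with $J$ on $U_h$ and fixes the other $U_g$. Suppose that a vertex of $\pi P$ is not the image of any site of $I$ outside head $h$. Since $J$ is injective on $U_h$, that vertex is the image of exactly one site $i\in I$, which lies in head $h$. Then $\pi\hat q_i\notin\conv\{\pi\hat q_j:j\in I\setminus\{i\}\}$, contradicting \eqref{eq:core}. Hence every vertex of $\pi P$ lies in $P$. It follows that $J\hat q_i=\pi\hat q_i\in P$ for all $i\in I$ in head $h$. As $h$ was arbitrary, $JP\subseteq P$.

\paragraph{Part (b).} Let $P$ be invariant as in (a). It contains a fixed point of $J$, which must be $0$. So, for some head $h$, there is a relation $\sum_t\alpha_tq_t^h=0$ over the sites of $I$ in that head, with $\alpha_t\ge0$ not all zero.

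Let $g\neq h$. For each of these sites, $J_{gh}q_t^h$ is block $g$ of a point of $P$, and it is nonzero. It is therefore a nontrivial nonnegative combination of queries of head $g$. Substituting into $\sum_t\alpha_tJ_{gh}q_t^h=0$ gives a nontrivial nonnegative relation among the queries of head $g$. Thus no head has its queries in an open half-space.

\paragraph{Part (c).} For $u\in\R^r$, define $\nu_0^h(u)=\|u\|$ and $\nu_{\ell+1}^h(u)=\sum_g\nu_\ell^g(J_{gh}u)$. If $e_1,\dots,e_r$ is the standard basis, then
\[
\nu_\ell^h(u)\le b_\ell\|u\|,\qquad \sum_{h,j}\nu_\ell^h(e_j)\ge b_\ell\ge\rho^\ell\qquad(\ell\ge1).
\]
For $\lambda>\rho$, the series $N_h^\lambda=\sum_{\ell\ge0}\lambda^{-\ell}\nu_\ell^h$ therefore defines a norm, and
\begin{equation}\label{eq:resolvent}
\sum_gN_g^\lambda(J_{gh}u)=\lambda\big(N_h^\lambda(u)-\|u\|\big).
\end{equation}

If $\rho<1$, choose $\lambda\in(\rho,1)$. Let $B_h\subset U_h$ be the unit ball of $N_h^\lambda$. Then $B=\conv\bigcup_hB_h$ is the unit ball of the norm $\sum_hN_h^\lambda(y_h)$, and \eqref{eq:resolvent} gives $JB\subseteq\lambda B$. For $k$ large, choose in each head $k$ distinct nonzero queries in the interior of $B_h$ whose convex hull contains $\lambda B_h$ in its interior, with interiors taken in $U_h$. This is an open condition on the queries. The convex hull $P$ of all the $\hat q_i$ satisfies $JP\subseteq JB\subseteq\lambda B\subseteq P$, so (a) applies.

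If $\rho>1$, let $c_\lambda=\max_{h,\|u\|=1}N_h^\lambda(u)$. Then $c_\lambda\ge(Hr)^{-1}\sum_{\ell\ge1}(\rho/\lambda)^\ell\to\infty$ as $\lambda\downarrow\rho$. The functions $N_h^\lambda/c_\lambda$ are $1$-Lipschitz. Along a subsequence, they converge locally uniformly to seminorms $N_h$, not all zero. By \eqref{eq:resolvent},
\[
\sum_{g\ne h}N_g(J_{gh}u)=\rho N_h(u).
\]
The kernels $E_h$ of these seminorms satisfy $J_{gh}E_h\subseteq E_g$, so irreducibility makes every $N_h$ a norm. By \eqref{eq:Yh} and $\rho>1$, every single head is addressable. Proposition~\ref{prop:short} gives length $Hk$.

\paragraph{Almost all weights.} Regularity fails only on a null set. For fixed invertible $\W_K$, the blocks of $D$ and the off-diagonal blocks of $J$ are smooth coordinates for $\W_V$ wherever $D$ is invertible. It thus suffices to consider Lebesgue-almost every choice of the blocks $J_{gh}$. The function $\rho$ is measurable and positively homogeneous of degree one in $J$, so $\{\rho=1\}$ is null.

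Let $H\ge3$, and suppose that $J_{gh}E_h\subseteq E_g$ for all $g,h$. The off-diagonal blocks are invertible, so the $E_h$ have equal dimension. The subspace $E_1$ is invariant under both $J_{12}J_{21}$ and $J_{13}J_{31}$. Almost everywhere, the first matrix has distinct eigenvalues, and hence finitely many invariant subspaces. For almost every $(J_{13},J_{31})$, the second matrix preserves none of these except $0$ and $\R^r$. So $J$ is irreducible almost everywhere. \qed

\subsection{Proof of Theorem~\ref{thm:length}}

For each $m$, the outputs are a smooth function $\R^{md}\to\R^{Hrk}$ of the prefix. Its image is null if $md<Hrk$. This proves the lower bound.

For the upper bound, we use the escape theorem of \citet{Gordon}, in the following form (see also \citealp[Section~3]{CRPW}). Let $\Omega$ be a closed subset of the unit sphere, and let $w=\E\max_{y\in\Omega}\ip{\gamma}{y}$ for a standard Gaussian vector $\gamma$. If $\Gamma$ is a Gaussian matrix with $p$ rows and $0<\delta\le\sqrt{p-1}-w$, then $\ker\Gamma$ meets $\Omega$ with probability at most $e^{-\delta^2/2}$.

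Fix a group $G$ with $1\le|G|\le n$, and use Euclidean norms. Let the rows of $\Pi$ be an orthonormal basis of $\ker\W_V^G$. Then $Y_G$ is the kernel of $\Pi\W_K^\top$, which is a Gaussian matrix with at least $d-nr$ rows. Condition \eqref{eq:nsp} says that this kernel misses
\[
\Omega=\Big\{y:\|y\|=1,\ \sum_{g\notin G}\|y_g\|\le\sum_{h\in G}\|y_h\|\Big\}.
\]
Put $\sigma=\sqrt{2\ln(H/n)}$ and $\tau=\sqrt r+\sigma$. For $y\in\Omega$,
\[
\ip{\gamma}{y}\le\sum_{h\in G}(\|\gamma_h\|+\tau)\|y_h\|+\sum_{g\notin G}(\|\gamma_g\|-\tau)_+\|y_g\| .
\]
Gaussian concentration gives $\Pr(\|\gamma_g\|>\tau+x)\le e^{-\sigma^2/2}e^{-x^2/2}$ for $x\ge0$. Hence $\E(\|\gamma_g\|-\tau)_+^2\le2n/H$. By the Cauchy--Schwarz and Jensen inequalities,
\[
w^2\le n(\sqrt r+\tau)^2+2n=n\big[(2\sqrt r+\sigma)^2+2\big].
\]
So $G$ is addressable except with probability $e^{-\delta^2/2}$. Partition the heads into $\lceil H/n\rceil$ groups of size at most $n$, take a union bound, and apply Proposition~\ref{prop:short}.

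For the last statement, take $n=\lfloor d/(6r)\rfloor\ge d/(12r)$. The condition on $\W_V$ holds almost surely, and $\lceil H/n\rceil\le13Hr/d$. Since $\ln(H/n)=o(r)$, for large $r$ we have
\begin{equation}\label{eq:delta}
\delta\ge\sqrt{5nr-1}-(2+o(1))\sqrt{nr}\ge\tfrac15\sqrt r .
\end{equation}
The failure probability is at most $He^{-r/50}$, which tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm:heads}}

We first record a standard estimate.

\begin{lemma}\label{lem:det}
Let $\Gamma$ be an $r\times r$ Gaussian matrix, and fix $\varepsilon>0$. With probability $1-e^{-\Omega(r)}$,
\[
e^{-\varepsilon r}\sqrt{r!}\le|\det\Gamma|\le e^{\varepsilon r}\sqrt{r!}.
\]
\end{lemma}

\begin{proof}
By Gram--Schmidt, $Z=(\det\Gamma)^2/r!$ is a product of independent variables $\chi_j^2/j$, $j=1,\dots,r$. Thus $\E Z=1$. Also, $\E(\chi_j^2/j)^{-1/4}$ is finite for $j=1,2$, and by Jensen's inequality it is at most $(j/(j-2))^{1/4}$ for $j\ge3$. Hence $\E Z^{-1/4}=O(\sqrt r)$. Apply Markov's inequality to $Z$ and $Z^{-1/4}$.
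\end{proof}

The module is almost surely regular. The law of $\W_K$ is invariant under left multiplication by orthogonal matrices. So, for each $h$, the space $Y_{\{h\}}=\W_K^{-\top}\cR_h$ is a uniformly distributed $r$-dimensional subspace of $\R^{Hr}$. It has the law of the column space of a Gaussian matrix with $r\times r$ blocks $\Gamma_1,\dots,\Gamma_H$.

\paragraph{Part (a).} Here $\cR_1=\R^d$, so any two sites form a core.

\paragraph{Part (b).} We first show that, with probability $1-O(r^{-1/2})$, there are nonzero $u\in U_1$ and $v\in U_2$ with
\begin{equation}\label{eq:eigen}
Ju=-v,\qquad Jv=-\mu u\qquad\text{for some }\mu\in[0,1].
\end{equation}

Let the columns of $\binom{A}{B}$ be an orthonormal basis of $Y_{\{1\}}$, where $A,B\in\R^{r\times r}$. A Gaussian matrix with at most $2r$ rows and columns has norm at most $4\sqrt r$ with probability $1-e^{-\Omega(r)}$. Both $|\det A|$ and $|\det B|$ have the law of $|\det\Gamma_1|/\det(\Gamma_1^\top\Gamma_1+\Gamma_2^\top\Gamma_2)^{1/2}$. By Lemma~\ref{lem:det}, there is therefore an absolute constant $c>0$ such that
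\begin{equation}\label{eq:good}
|\det\W_K|\,|\det A|\,|\det B|\ge c^r\|\W_K\|^{2r}
\end{equation}
with probability $1-e^{-\Omega(r)}$. Condition on values of $\W_K$ and $\W_V^1$ satisfying \eqref{eq:good}. The space $\cR_2$ is still uniformly distributed. We realize it as $\ker\Gamma^\top$ for a $2r\times r$ Gaussian matrix $\Gamma$.

For $\mu\in[0,1]$, put
\[
F_\mu=\W_K^\top\binom{\mu A}{B},\qquad f(\mu)=\det(\Gamma^\top F_\mu).
\]
If $f(\mu)=0$, then $(\mu Aw,Bw)\in Y_{\{2\}}$ for some $w\neq0$, while $(Aw,Bw)\in Y_{\{1\}}$. By \eqref{eq:Yh}, the vectors $u=(Aw,0)$ and $v=(0,Bw)$ then satisfy \eqref{eq:eigen}. We find a zero of $f$ by showing that its signs at different points are nearly uncorrelated.

Let $\varphi_1,\dots,\varphi_r$ be the principal angles between the column spaces of $F_\mu$ and $F_{\mu'}$. Since $\|F_\mu\|,\|F_{\mu'}\|\le\|\W_K\|$, inequality \eqref{eq:good} gives
\[
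\prod_j\sin\varphi_j=\frac{|\det[F_\mu,F_{\mu'}]|}{\sqrt{\det(F_\mu^\top F_\mu)\det(F_{\mu'}^\top F_{\mu'})}}
\ge\frac{|\mu-\mu'|^r\,|\det\W_K\det A\det B|}{\|\W_K\|^{2r}}\ge(c|\mu-\mu'|)^r .
\]
By the arithmetic-geometric mean inequality,
\[
\prod_j\cos\varphi_j\le\exp\Big(-\tfrac12\sum_j\sin^2\varphi_j\Big)\le e^{-c^2r(\mu-\mu')^2/2}.
\]

Choose orthonormal bases $(e_j)$ and $(e_j')$ of the two column spaces with $\ip{e_i}{e_j'}=0$ for $i\ne j$ and $\ip{e_j}{e'_j}=\cos\varphi_j$. The pairs $(\Gamma^\top e_j,\Gamma^\top e_j')$ are independent, and pair $j$ consists of standard Gaussian vectors with correlation $\cos\varphi_j$. Up to fixed signs, $\sgn f(\mu)$ and $\sgn f(\mu')$ are the values of $\sgn\det$ on the first and second members of these pairs.

The function $\sgn\det$ has $L^2$ norm one and is odd in each column. Every term of its Hermite expansion thus has degree $\ell_j\ge1$ in each column $j$. Such a term contributes its squared coefficient times $\prod_j\cos^{\ell_j}\varphi_j$ to the correlation. Consequently,
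\[
\big|\E[\sgn f(\mu)\sgn f(\mu')]\big|\le\prod_j\cos\varphi_j\le e^{-c^2r(\mu-\mu')^2/2}.
\]
If $f$ has no zero in $[0,1]$, then $\big(\int_0^1\sgn f\big)^2=1$. The probability of this event is at most
\[
\int_0^1\!\!\int_0^1e^{-c^2r(\mu-\mu')^2/2}\,d\mu\,d\mu'=O(r^{-1/2}),
\]
which proves \eqref{eq:eigen}.

By \eqref{eq:eigen}, the polytope $\conv\{\pm u,\pm v\}$ is invariant under $J$. Its four vertices are the sites of an admissible family with $k=2$, which is uncontrollable by Theorem~\ref{thm:jacobi}(a).

It remains to treat almost all queries. Regularity excludes $\mu=0$ and $\mu=1$ in \eqref{eq:eigen}, so $J^2$ has an eigenvalue in $(0,1)$. The eigenvalues of $J^2$ are those of $M_{11}^{-1}M_{12}M_{22}^{-1}M_{21}$. Exchanging $\W_K^1$ and $\W_K^2$ preserves the law of the weights. It exchanges the block columns of $M$, and so inverts these eigenvalues. Hence, with probability $1-O(r^{-1/2})$, the matrix $J^2$ also has an eigenvalue greater than one.

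On this event, the vectors with bounded forward orbit under $J$ form a proper invariant subspace $E$. Since $JU_1=U_2$ and $JU_2=U_1$, it contains neither $U_1$ nor $U_2$. For almost every query array, no $\hat q_i$ lies in $E$. Every invariant polytope is contained in $E$, so such an array is controllable.

\paragraph{Part (c).} If $H\ge6$, apply Theorem~\ref{thm:length} with $n=\lfloor H/6\rfloor$. Then $H/n\le11$, so \eqref{eq:delta} holds uniformly in $H$. We obtain length $11k$, with failure probability at most $11e^{-r/50}$.

Let $3\le H\le5$. By \eqref{eq:Yh}, for $g\ne h$ the number $|\det J_{gh}|$ has the law of $|\det\Gamma_g|/|\det\Gamma_h|$. Apply Lemma~\ref{lem:det} with $\varepsilon=1/4$ and take a union bound. With probability $1-e^{-\Omega(r)}$, we have $|\det J_{gh}|^{1/r}\ge e^{-1/2}$ for all $g\ne h$. Every $r\times r$ matrix $X$ satisfies $\|X\|\ge|\det X|^{1/r}$. So the sum in \eqref{eq:rho} has $H(H-1)^\ell$ terms of size at least $e^{-\ell/2}$, and
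\[
\rho\ge(H-1)e^{-1/2}\ge2e^{-1/2}>1 .
\]
Since $J$ is almost surely irreducible, Theorem~\ref{thm:jacobi}(c) gives length $Hk\le5k$. \qed

\section{Relationship to Earlier Constructions}

\paragraph{Prefixes and prompts.} The attention matching formulation, the use of repetition to outweigh the context, and the Vandermonde argument come from \citet{LWZ}. We use unequal repetition counts to arbitrate between prefix vectors, and we need the Vandermonde argument only for queries on a common ray. \citet{HL} suppress the context by shifting logits, and obtain universality by emulating a kernel smoother. We follow that route after Proposition~\ref{prop:uniform}. They also prove approximation rates and norm bounds, which we do not pursue. Lower bounds on prompt length that are linear in the amount of data appear in \citet{Wang} and \citet{Meyer}. Ours is the usual dimension count, and the new part of Theorem~\ref{thm:length} is the matching upper bound.

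\paragraph{Tools from other areas.} The description of softmax attention as the gradient of a log-sum-exp function is well known \citep{Ramsauer}. The recursion in Section~\ref{sec:ineq}, which turns an ordering into a convex piecewise affine function, follows the idea of Afriat's theorem on revealed preference \citep{Afriat}. The number $\rho$ is a version of the $1$-radius of a family of matrices, and the norms in the proof of Theorem~\ref{thm:jacobi}(c) adapt the invariant norms of \citet{Barabanov} and \citet{Protasov}. The Gaussian width computation is the standard one from compressed sensing \citep{CRPW}.

\end{document}
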